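\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage[margin=1.05in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\renewcommand{\hat}{\widehat}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\ind}{index}

\title{A Short Proof That Index +1 Equilibria of Generic Symmetric Two-Player Games Are Learnable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\citet{Du2026} proved that in a generic symmetric two-player game, every symmetric Nash equilibrium of index +1 is asymptotically stable under some myopic adjustment dynamic. This note gives a simpler proof, with explicit formulas for the dynamic and for its Lyapunov function.
\end{abstract}

\section{Introduction}

Which Nash equilibria can persist as social conventions? \citet{Myerson1997} called such equilibria sustainable. In the game

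\begin{center}
\begin{tabular}{|c|c|c|}
  \hline
   & a & b \\ \hline
  a & (3,3) & (1,1) \\ \hline
  b & (1,1) & (3,3) \\
  \hline
\end{tabular}
\end{center}

\noindent a population may settle on a or on b, but hardly on the even mixture, since payoff-improving adjustments never undo a departure from it. \citet{Hofbauer2003} made this distinction precise: an equilibrium is \emph{learnable} if at least one of the myopic adjustment dynamics of \citet{Swinkels1993} makes it asymptotically stable. He announced that in generic two-player games these are exactly the equilibria of index +1. Necessity of index +1 follows from \citet{DR2003}. Sufficiency was proved for generic symmetric games by \citet{Du2026}, whose proof is the only one I know.

Du represents the payoffs near the equilibrium by a square matrix $B$. He solves the problem in dimensions one and two, puts $B$ in an ordered real Schur form, pairs up its positive eigenvalues, and stabilizes the diagonal blocks one at a time. The December 2026 version of his paper shows, by a dimension count over Schur forms, that every block can generically be stabilized.

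In this note I replace that construction by one formula. If $y$ is the displacement from the equilibrium within its support, let
\[
\frac{dy}{dt} = By - Py, \qquad \text{where } P = (B'B)^{1/2}.
\]
The vectors $By$ and $Py$ are equally long. So their difference, when nonzero, makes an acute angle with $By$ and an obtuse angle with $Py$. The first fact says that the dynamic is myopic, and the second says that $y'Py$ decreases. It remains to see that $B-P$ is generically invertible. This holds because its determinant is analytic on the connected set of matrices with index +1, and is nonzero at $B=-I$. There is no block decomposition, no counting of eigenvalues, and no distinction of cases by dimension.

The matrix $B$ and its relation to the index are taken from \citet{Du2026}. So are the devices of letting unused strategies decay and of cutting off a linear dynamic away from the equilibrium. All of these are worked out below. The matrix $P$ is the positive factor in the classical polar decomposition of $B$ \citep[Chapter 7]{HJ2012}. To my knowledge, its use for this problem is new.

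\section{Model and result}\label{sec:model}

The definitions are those of \citet{Du2026}. A symmetric two-player game is a real $n$-by-$n$ matrix $A$, where $A_{i,j}$ is the payoff of strategy $i$ against strategy $j$. A statement holds for a \emph{generic} $A$ if it holds outside a Lebesgue null subset of $\mathbb{R}^{n \times n}$. Vectors are columns, a prime denotes transposition, $|\cdot|$ is the Euclidean norm, and $e_j$ is the $j$-th unit vector. Put
\[
\Delta = \Big\{x \in \mathbb{R}^n_+ : \sum_i x_i = 1\Big\}, \qquad T = \Big\{v \in \mathbb{R}^n : \sum_i v_i = 0\Big\}.
\]
By a \emph{Nash equilibrium} we always mean a symmetric one: a point $\hat{x} \in \Delta$ with $x'A\hat{x} \leq \hat{x}'A\hat{x}$ for all $x \in \Delta$. It is \emph{quasi-strict} if $(A\hat{x})_j < \hat{x}'A\hat{x}$ whenever $\hat{x}_j = 0$.

A map $f : \Delta \to T$ is a \emph{myopic adjustment dynamic} if
\begin{enumerate}
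\item[(i)] $f$ is Lipschitz, and $f_i(x) \geq 0$ whenever $x_i = 0$;
\item[(ii)] $f(x)'Ax \geq 0$ throughout $\Delta$;
\item[(iii)] $f$ vanishes at every Nash equilibrium.
\end{enumerate}
By (i), the equation $dx/dt = f(x)$ has a unique forward solution in $\Delta$ from each starting point. A Nash equilibrium $\hat{x}$ is \emph{learnable} if it is asymptotically stable for some such $f$: solutions starting close enough to $\hat{x}$ remain in any prescribed neighborhood of $\hat{x}$ and converge to $\hat{x}$.

To compute the index, add a constant to all payoffs to make them positive. In a generic game, an equilibrium $\hat{x}$ with support $S$ then has
\[
\ind(\hat{x}) = (-1)^{\#S-1} \sign(\det A_S),
\]
where $A_S = (A_{i,j})_{i,j \in S}$. This is the symmetric version of the formula of \citet{Shapley1974}; see \citet{HS1988}.

\begin{theorem}[\citealp{Du2026}]
\label{thm:main}
In a generic symmetric two-player game, every Nash equilibrium of index +1 is learnable.
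\end{theorem}

The following game illustrates both the role of genericity and our construction:
\[
A = \begin{pmatrix} 2 & 1+\epsilon & 1-\epsilon \\ 1-\epsilon & 2 & 1+\epsilon \\ 1+\epsilon & 1-\epsilon & 2 \end{pmatrix}.
\]
The uniform mixture $\hat{x}$ is an equilibrium of index +1. For $\epsilon = 0$ it is not learnable, as \citet{Hofbauer2003} and \citet{Du2026} point out: it strictly minimizes $x'Ax$, which no myopic adjustment dynamic can decrease in that game. For $\epsilon \neq 0$, put $v = x - \hat{x}$ and $\rho = \sqrt{1+3\epsilon^2} > 1$. Then $v'Av = |v|^2$ and $|Av| = \rho|v|$, and in orthonormal coordinates on $T$ our formula reads $dv/dt = Av - \rho v$. The motion improves payoffs, since $(Av - \rho v)'Ax = \rho(\rho-1)|v|^2$. It spirals into $\hat{x}$, since $(Av - \rho v)'v = -(\rho-1)|v|^2$.

\section{A reformulation}
\label{sec:reformulation}

For each nonempty $S \subseteq \{1, \ldots, n\}$, fix a matrix $U$, independent of the game, whose $m = \#S - 1$ columns are a basis of $\{v \in T : v_j = 0 \text{ for } j \notin S\}$. Define the $m$-by-$m$ matrix
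\[
B = U'AU.
\]

Let $\hat{x}$ be a Nash equilibrium with support $S$, and let $W$ be the matrix with columns $e_j - \hat{x}$, $j \notin S$. Every $x \in \Delta$ can be written uniquely as
\begin{equation}
\label{eq:coordinates}
x = \hat{x} + Uy + Wz,
\end{equation}
and here $z_j = x_j \geq 0$ for $j \notin S$. If $\hat{x}$ is pure there is no $y$, and if it is completely mixed there is no $z$. The argument covers both situations, with the convention that an empty matrix has determinant 1.

All strategies in $S$ earn the same payoff against $\hat{x}$, so $U'A\hat{x} = 0$. Quasi-strictness says that every entry of $W'A\hat{x}$ is negative.

To express the index through $B$, make all payoffs positive by adding a constant, which leaves $B$ unchanged. The rows of $(U \;\, \hat{x})$ indexed by $S$ form a square matrix $R$, which is invertible because $\hat{x} \notin T$. We have
\[
R'A_S R = \begin{pmatrix} B & 0 \\ \hat{x}'AU & \hat{x}'A\hat{x} \end{pmatrix}
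\]
and $\hat{x}'A\hat{x} > 0$. Hence $\det A_S$ and $\det B$ have the same sign, and
\begin{equation}
\label{eq:index}
\ind(\hat{x}) = +1 \iff \det(-B) > 0.
\end{equation}

\section{Proof of Theorem \ref{thm:main}}

For an invertible $B$, let $P$ be the unique symmetric positive definite matrix with $P^2 = B'B$, and put
\[
g = g(y) = By - Py.
\]
Then $g'(By + Py) = |By|^2 - |Py|^2 = 0$, while $g'(By - Py) = |g|^2$. Adding and subtracting these equations gives
\begin{equation}
\label{eq:key}
g'By = \tfrac12 |g|^2, \qquad g'Py = -\tfrac12 |g|^2.
\end{equation}
We first specify the generic set of games, and then deduce the theorem from \eqref{eq:key}.

\subsection{Genericity}

We use three standard facts.
\begin{enumerate}
\item The real $m$-by-$m$ matrices with positive determinant form a connected open set \citep[Chapter 21]{Lee2013}.
\item The square root is a real analytic function on the symmetric positive definite matrices.\footnote{Squaring is a polynomial bijection of this open set of symmetric matrices onto itself. Its derivative $H \mapsto PH + HP$ is invertible, since $\trace(H(PH+HP)) = 2\trace(HPH) > 0$ for symmetric $H \neq 0$. So its inverse is analytic by the analytic inverse function theorem.}
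\item A real analytic function on a connected open subset of $\mathbb{R}^d$ is either identically zero or nonzero almost everywhere \citep{Mityagin2020}.
\end{enumerate}

\begin{lemma}
\label{lem:generic}
For a generic $A$, (a) the matrix $B-P$ is invertible for every $S$ with $\det(-B) > 0$, and (b) every Nash equilibrium is quasi-strict.
\end{lemma}

\begin{proof}
There are finitely many supports, so we may fix $S$.

(a) For $m = 0$ there is nothing to prove. For $m \geq 1$, the function $B \mapsto \det(B - (B'B)^{1/2})$ is analytic on the connected open set $\{B : \det(-B) > 0\}$, and it equals $(-2)^m$ at $B = -I$. So its zero set is null. The linear map $A \mapsto U'AU$ is onto, because $U$ has independent columns. Hence the preimage of that zero set is null too.

(b) This is well known \citep{Harsanyi1973}. If $j \notin S$ is a best reply to an equilibrium $\hat{x}$ with support $S$, then the matrix $(A_{i,k} - A_{j,k})_{i,k \in S}$ sends $(\hat{x}_k)_{k \in S}$ to zero. Its determinant is a polynomial in $A$ that equals 1 at $A = I$, so for each $j$ it vanishes only on a null set.
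\end{proof}

\subsection{The dynamic}

Let $A$ be as in Lemma \ref{lem:generic}, and let $\hat{x}$ have index +1. By \eqref{eq:index} and part (a), both $B$ and $B-P$ are invertible. In the coordinates \eqref{eq:coordinates}, define
\[
h(x) = Ug - Wz \in T, \qquad V(x) = y'Py + |z|^2.
\]
Thus $h$ is the motion $dy/dt = g$, $dz/dt = -z$, and $\sqrt{V}$ is a norm of the displacement from $\hat{x}$. Since $U'Ax = By + U'AWz$, the first identity in \eqref{eq:key} gives
\begin{equation}
\label{eq:payoff}
h(x)'Ax = \tfrac12 |g|^2 + z'c(x), \qquad \text{where } c(x) = W'(A'Ug - Ax).
\end{equation}
By part (b), all entries of $c(\hat{x}) = -W'A\hat{x}$ are positive. Choose $\delta > 0$ so small that on $N = \{x \in \Delta : V(x) < \delta\}$ all entries of $c(x)$ are positive and $x_i > 0$ for all $i \in S$. Our dynamic is
\[
f(x) = \max\{\delta - V(x),\, 0\}\, h(x).
\]
It is Lipschitz on $\Delta$ and zero outside $N$, so we need only check (i)--(iii) at points $x \in N$.
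\begin{enumerate}
\item[(i)] If $x_i = 0$, then $i \notin S$, so $h_i(x) = -x_i = 0$.
\item[(ii)] Both terms in \eqref{eq:payoff} are nonnegative, as $z \geq 0$.
\item[(iii)] If $x$ is a Nash equilibrium, then $(Ax)_i$ is constant on the support of $x$. The vector $h(x)$ sums to zero and, as just shown, vanishes off that support. So $h(x)'Ax = 0$. By \eqref{eq:payoff}, $g = 0$ and $z = 0$, whence $f(x) = 0$.
\end{enumerate}

Finally, along solutions in $N$, the second identity in \eqref{eq:key} gives
\[
\frac{dV}{dt} = (\delta - V)\big(2g'Py - 2|z|^2\big) = -(\delta - V)\big(|g|^2 + 2|z|^2\big).
\]
Because $B-P$ is invertible, $|g|^2 + 2|z|^2$ is a positive definite quadratic form in $(y,z)$, so it is at least $\kappa V$ for some $\kappa > 0$. A solution starting with $V = V_0 < \delta$ therefore stays in $N$ and satisfies
\[
V(x(t)) \leq V_0\, e^{-\kappa(\delta - V_0)t} \qquad \text{for all } t \geq 0.
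\]
Hence $\hat{x}$ is asymptotically stable, and Theorem \ref{thm:main} is proved. \qed

\end{document}
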